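\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gmin}{\gamma_{\min}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}
\title{How fast is fast enough? On a short proof of the minimum phase theorem for control barrier functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control barrier function (CBF) can keep a system in its safe set while the internal state diverges. Choi, Tomlin, Sastry, and Sreenath showed how to prevent this for single-input systems in global cascade form with Lipschitz internal dynamics. If a nonnegative Lipschitz feedback makes the CBF zero dynamics globally exponentially stable, then it also makes the full state converge, provided that the CBF decay rates are large relative to the Lipschitz and Lyapunov constants. In this work, we prove their theorem by completing one square. The idea is to measure the output state from its final value rather than from a moving target. The proof does not differentiate the feedback, bound the speed of the internal state, or solve a Lyapunov equation, and it gives exponential convergence above an explicit threshold. A separate short argument gives a criterion for larger feedback gains, which holds whenever the matrix inequality in the original proof does. An example shows that the threshold must depend on the Lipschitz constants.
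\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

\IEEEPARstart{C}{ontrol} barrier functions (CBFs) turn a state constraint into one inequality on the control input \cite{ames,nguyen,xiao}. This inequality governs the CBF and its derivatives. It leaves the remaining, \emph{internal} state unconstrained, so a safe trajectory may be unbounded \cite{choi,mestres25}. For linear plants with affine constraints, recent work relates this behavior to the zeros of the constrained output \cite{mestres26,mousavi,kiss}.

For nonlinear plants, Choi, Tomlin, Sastry, and Sreenath \cite{choi} introduced the \emph{CBF minimum phase conditions}. Their main result, Theorems 5 and 6 of \cite{choi}, transfers stability from the CBF zero dynamics to the full system. We know of no other proof of it.

The proof in \cite{choi} follows the composite Lyapunov method for singular perturbations \cite{saberi}, \cite[Sec.~11.5]{khalil}. It tracks the error between the output state and a target that moves with the internal state. The same error variable appears in the contraction approach of \cite{cothren}, which makes the stronger assumption that the reduced dynamics is contracting. With this variable, one has to differentiate the feedback, bound the speed of the internal state, and absorb the resulting terms. In \cite{choi}, the last task takes a matrix Lyapunov equation, three lemmas, and a quartic inequality.

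\subsection{Contributions}

We observe that these steps can be omitted. Raising the CBF decay rates does two things to the output dynamics: it makes it fast, and it makes its gain small. The second effect alone proves the theorem, and it is visible from the fixed equilibrium.

Theorem~\ref{thm:main} proves both results of \cite{choi} in this way, under their assumptions (Condition~\ref{cond} and Definition~\ref{def}) and with an explicit threshold on the decay rates. The tool is the classical weighted sum of Lyapunov functions for weakly coupled systems \cite[Sec.~9.5]{khalil}. Our contribution is the choice of variable that makes it apply.

Two supplements, neither of which is used in that proof, concern the size of the threshold. Proposition~\ref{prop} covers every choice of parameters for which the estimates inside the original proof succeed. An example shows that no threshold can be independent of the Lipschitz constants.

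\subsection{Organization \& Notations}

Section~\ref{sec:background} recalls the setting and the theorem of \cite{choi}, and Section~\ref{sec:main} gives the new proof. Sections~\ref{sec:gain} and~\ref{sec:example} contain the supplements, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations.} The Euclidean norm is $|\cdot|$. We write $q$ and $\kappa$ for the maps called $q_{\mathrm{cbf}}$ and $\kappa_{\mathrm{ps}}$ in \cite{choi}. Lipschitz constants are global. They need not be minimal, so we take them positive.

\section{Background}
\label{sec:background}

\subsection{CBF-constrained Dynamics}

Let $\dot x=f(x)+g(x)u$, with $x\in\R^n$ and $u\in\R$, and let $h$ be a CBF of relative degree $r<n$. Given decay rates $\gamma_1,\dots,\gamma_r>0$ with minimum $\gmin$, define
\[
\varphi_1:=h,\qquad \varphi_{i+1}:=\dot\varphi_i+\gamma_i\varphi_i\quad(1\le i\le r).
\]
The output state is $\varphi:=[\varphi_1,\dots,\varphi_r]^\top$, and the \emph{virtual control input} is $\mu:=\varphi_{r+1}$. Since $\mu$ is affine in $u$ with nonzero slope, it can be assigned freely. The \emph{barrier constraint} is $\mu\ge0$.

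Under this constraint, the set
\[
S_\varphi:=\{x\mid\varphi(x)\in\R^r_{\ge0}\}\subset\{x\mid h(x)\ge0\}
\]
is forward invariant \cite{nguyen,xiao}. Indeed, $\frac{d}{dt}(e^{\gamma_it}\varphi_i)=e^{\gamma_it}\varphi_{i+1}$, so nonnegativity passes from $\mu$ down to $\varphi_1$.

The global results of \cite{choi} are set in the following form.

\begin{condition}[Cascading constraint form]
\label{cond}
There is an internal state $\eta\in\R^{n-r}$ such that $(\varphi,\eta)$ are global coordinates and
\begin{equation}
\dot\varphi=A_\gamma\varphi+B\mu,\qquad \dot\eta=q(\eta,\varphi),
\label{eq:cascade}
\end{equation}
where $q$ is Lipschitz with constants $l_\eta$ in $\eta$ and $l_\varphi$ in $\varphi$.
\end{condition}

Here $A_\gamma$ is the bidiagonal matrix with $-\gamma_1,\dots,-\gamma_r$ on the diagonal and ones just above it, and $B=[0,\dots,0,1]^\top$. The Lipschitz assumption on $h$ in \cite{choi} enters only through that on $q$. It is enough that the coordinates identify $S_\varphi$ with $\R^r_{\ge0}\times\R^{n-r}$, since $q$ then extends as $q(\eta,\max\{\varphi,0\})$ with the same constants.

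For a constant input $\mu$, the output dynamics rests at $\varphi=\Gamma\mu$, where
\begin{equation}
A_\gamma\Gamma+B=0,\qquad \Gamma_i=(\gamma_i\gamma_{i+1}\cdots\gamma_r)^{-1}.
\label{eq:Gamma}
\end{equation}
The \emph{CBF zero dynamics} is $\dot\eta=q(\eta,\Gamma\mu)$.

\subsection{CBF Minimum Phase Conditions}

\begin{definition}[Global exponential minimum phase condition {\cite[Defs.~8 and 9]{choi}}]
\label{def}
The condition holds with a feedback $\kappa:\R^{n-r}\to\R_{\ge0}$ if $\kappa$ is Lipschitz, with constant $l_\kappa$, and $\dot\eta=q(\eta,\Gamma\kappa(\eta))$ has a globally exponentially stable equilibrium.
\end{definition}

We place this equilibrium at $\eta=0$. As in the statement of \cite[Thm.~6]{choi}, we fix a $C^1$ function $V$ and constants $\alpha_1,\dots,\alpha_4>0$ with
\begin{equation}
\begin{gathered}
\alpha_1|\eta|^2\le V(\eta)\le\alpha_2|\eta|^2,\qquad |\nabla V(\eta)|\le\alpha_3|\eta|,\\
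\nabla V(\eta)\cdot q(\eta,\Gamma\kappa(\eta))\le-\alpha_4|\eta|^2.
\end{gathered}
\label{eq:V}
\end{equation}
The existence of $V$ is the standard converse Lyapunov theorem. Textbook versions assume a differentiable vector field, so Appendix~\ref{app:V} records the Lipschitz case.

Under $\mu=\kappa(\eta)\ge0$, the system \eqref{eq:cascade} is globally Lipschitz and satisfies the barrier constraint. Hence solutions that start in $S_\varphi$ exist for all $t\ge0$ and stay in $S_\varphi$. If $(\varphi,\eta)$ converges, then $x$ converges and is bounded. Convergence is therefore all that has to be proved.

\begin{theorem}[Choi, Tomlin, Sastry, and Sreenath {\cite[Thms.~5 and 6]{choi}}]
\label{thm:source}
Assume Condition~\ref{cond} and the minimum phase condition of Definition~\ref{def}. Suppose that either
\begin{enumerate}
\item[(a)] $\kappa$ is constant, or
\item[(b)] $\alpha_4>(\alpha_3l_\varphi/2)^2$ and $\gmin$ is large enough.
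\end{enumerate}
Then, under $\mu=\kappa(\eta)$, every trajectory that starts in $S_\varphi$ is bounded and satisfies $(\varphi,\eta)\to(\Gamma\kappa(0),0)$.
\end{theorem}

In (b), ``large enough'' is relative to $\alpha_1,\dots,\alpha_4$, $l_\eta$, $l_\varphi$, and $l_\kappa$, which the proof in \cite{choi} holds fixed as $\gmin$ grows. Section~\ref{sec:example} shows that the statement is false without such a dependence.

\section{Boundedness of the CBF-constrained Dynamics}
\label{sec:main}

\subsection{Main Result}

\begin{theorem}[Sufficient condition for boundedness, with an explicit threshold]
\label{thm:main}
Assume Condition~\ref{cond} and the minimum phase condition of Definition~\ref{def}, with $V$ as in \eqref{eq:V}. Suppose that either $\kappa$ is constant or
\begin{equation}
\gmin>1+\frac{2\alpha_3l_\varphi l_\kappa}{\alpha_4}.
\label{eq:threshold}
\end{equation}
Then, under $\mu=\kappa(\eta)$, every trajectory that starts in $S_\varphi$ is bounded, and $(\varphi,\eta)\to(\Gamma\kappa(0),0)$ exponentially.
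\end{theorem}

\begin{proof}
Put $z:=\varphi-\Gamma\kappa(0)$, $v:=\kappa(\eta)-\kappa(0)$, and $c:=\alpha_3l_\varphi$. Then $|v|\le l_\kappa|\eta|$ and $\varphi-\Gamma\kappa(\eta)=z-\Gamma v$, so \eqref{eq:cascade}--\eqref{eq:V} give
\begin{equation}
\dot z=A_\gamma z+Bv,\qquad
\dot V\le-\alpha_4|\eta|^2+c\,|\eta|\,|z-\Gamma v|.
\label{eq:basic}
\end{equation}

If $\kappa$ is constant, then $v=0$, and $z$ decays exponentially because $A_\gamma$ is Hurwitz. So does $V$, since \eqref{eq:basic} gives $\dot V\le-\frac{\alpha_4}{2\alpha_2}V+\frac{c^2}{2\alpha_4}|z|^2$.

Now assume \eqref{eq:threshold}. Then $\varepsilon:=l_\kappa/(\gmin-1)$ is positive and $2c\varepsilon<\alpha_4$. From the entries of $A_\gamma$ and $\Gamma$,
\begin{equation}
\begin{gathered}
z^\top A_\gamma z=-\sum_{i\le r}\gamma_iz_i^2+\sum_{i<r}z_iz_{i+1}\le-(\gmin-1)|z|^2,\\
|\Gamma|\le\gmin^{-1}+\gmin^{-2}+\cdots=(\gmin-1)^{-1}.
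\end{gathered}
\label{eq:entries}
\end{equation}
Hence $W:=V(\eta)+\frac{c}{2l_\kappa}|z|^2$ satisfies
\begin{align}
\dot W&\le-\alpha_4|\eta|^2+c|\eta|\bigl(|z|+\varepsilon|\eta|\bigr)-\frac{c}{\varepsilon}|z|^2+c|z||\eta|\nonumber\\
&=-(\alpha_4-2c\varepsilon)|\eta|^2-\frac{c}{\varepsilon}\bigl(|z|-\varepsilon|\eta|\bigr)^2.
\label{eq:square}
\end{align}
This is a negative definite quadratic form in $(|\eta|,|z|)$, while $W$ lies between two positive multiples of $|\eta|^2+|z|^2$. Thus $\dot W\le-\lambda W$ for some $\lambda>0$, and $(z,\eta)\to0$ exponentially.
\end{proof}

Theorem~\ref{thm:main} contains both cases of Theorem~\ref{thm:source}. Table~\ref{table} compares the two proofs of case (b).

\begin{table}[t]
\caption{Ingredients of the two proofs of Theorem~\ref{thm:source}(b).}
\label{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{choi} & Theorem~\ref{thm:main}\\ \hline\hline
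Error variable & $\varphi-\Gamma\kappa(\eta)$ & $\varphi-\Gamma\kappa(0)$\\ \hline
Derivative of $\kappa$ & used & not used\\ \hline
Bound on $|\dot\eta|$ & used & not used\\ \hline
Matrix Lyapunov equation & used & not used\\ \hline
Auxiliary estimates & three lemmas & \eqref{eq:entries}\\ \hline
Last step & quartic in $\gmin$ & one square\\ \hline
Threshold & implicit & \eqref{eq:threshold}\\ \hline
\end{tabular}
\end{table}

\begin{remark}[The condition on $\alpha_4$]
\label{rem:scale}
The hypothesis $\alpha_4>(\alpha_3l_\varphi/2)^2$ is a normalization, since it can always be met by multiplying $V$ by a small constant. The threshold \eqref{eq:threshold} is unchanged by this scaling, and it involves neither $l_\eta$ nor $r$. When the hypothesis holds, $\gmin\ge1+4l_\kappa/\sqrt{\alpha_4}$ implies \eqref{eq:threshold}.
\end{remark}

\subsection{Remark on the Feasibility of CLF-CBF-QP}

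As noted in \cite[Cor.~1]{choi}, a Lyapunov function for the closed loop is a control Lyapunov function (CLF) compatible with the CBF. Our $W$ can play this role, and it is $C^1$ even when $\kappa$ is not differentiable.

\begin{corollary}[Compatibility of the CLF and CBF constraints]
Assume Condition~\ref{cond}, the minimum phase condition, and \eqref{eq:threshold}, and take $W$ and $\lambda$ from the proof above. At every $x\in S_\varphi$, some input $u$ satisfies both
\[
L_fW+L_gW\,u+\lambda W\le0\quad\text{and}\quad\mu(x,u)\ge0.
\]
\end{corollary}

\begin{proof}
Choose $u$ with $\mu(x,u)=\kappa(\eta(x))$ and apply \eqref{eq:square}.
\end{proof}

\section{Larger Feedback Gains}
\label{sec:gain}

The proof of Theorem~\ref{thm:source} is complete. We now consider rates that need not satisfy \eqref{eq:threshold}.

With the constants fixed, the gain $|\Gamma|l_\kappa$ tends to zero as $\gmin$ grows. In particular, setting $z=0$ in \eqref{eq:basic} shows that, under \eqref{eq:threshold}, the constant input $\kappa(0)$ also stabilizes the zero dynamics. The estimates inside the proof of \cite{choi} can also be evaluated at given rates and larger gains, where they may succeed although \eqref{eq:threshold} fails. The next criterion covers all such cases. Its proof returns to the moving error of \cite{choi}, but it needs no Lyapunov equation either.

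Put $\Lambda:=-A_\gamma^{-1}\Gamma$ and $L:=l_\eta+l_\varphi l_\kappa|\Gamma|$. Since $q(0,\Gamma\kappa(0))=0$, we have $|q(\eta,\Gamma\kappa(\eta))|\le L|\eta|$.

\begin{proposition}[Sufficient condition for boundedness at given rates]
\label{prop}
Assume Condition~\ref{cond} and the minimum phase condition, with $V$ as in \eqref{eq:V}. If
\begin{equation}
\theta:=l_\varphi l_\kappa|\Lambda|\Bigl(1+\frac{\alpha_3L}{\alpha_4}\Bigr)<1,
\label{eq:theta}
\end{equation}
then, under $\mu=\kappa(\eta)$, every trajectory that starts in $S_\varphi$ is bounded and satisfies $(\varphi,\eta)\to(\Gamma\kappa(0),0)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\begin{remark}[Comparison to the original estimates]
Let $P$ solve $A_\gamma^\top P+PA_\gamma=-I$, and put $p:=|P\Gamma|$ and $c:=\alpha_3l_\varphi$. The argument in \cite[App.~C]{choi} requires
\[
\begin{bmatrix}
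\alpha_4 & -(c/2+pl_\kappa L)\\
-(c/2+pl_\kappa L) & 1-2pl_\kappa l_\varphi
\end{bmatrix}\succ0,
\]
and ensures this through upper bounds on $p$ and $|\Gamma|$. This requirement implies \eqref{eq:theta}. Indeed, the determinant gives
\[
\alpha_4(1-2pl_\kappa l_\varphi)>(c/2+pl_\kappa L)^2\ge2cpl_\kappa L,
\]
which is \eqref{eq:theta} with $2p$ in place of $|\Lambda|$. Moreover, $|\Lambda|\le2p$, because $|\Lambda|^2=-2\Lambda^\top PA_\gamma\Lambda=2\Lambda^\top P\Gamma$.
\end{remark}

\section{Example: Dependence on the Lipschitz Constants}
\label{sec:example}

Both $q$ and $\kappa$ may change when the rates are retuned. We show that fixing only the plant and the stabilized zero dynamics does not yield a threshold.

\subsubsection{Dynamics \& CBF}
Consider
\[
\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=-x_3+2x_2,
\]
with $h=x_1$, $\eta=x_3$, and $\gamma_1=\gamma_2=\gamma$.

\subsubsection{CBF internal \& zero dynamics}
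Here $q(\eta,\varphi)=-\eta+2(\varphi_2-\gamma\varphi_1)$ and $\Gamma=[\gamma^{-2},\gamma^{-1}]^\top$, so the zero dynamics is $\dot\eta=-\eta$. Take $\kappa(\eta)=\gamma^2|\eta|$, which commands the same value $h=|\eta|$ for every $\gamma$. The minimum phase condition holds. By Remark~\ref{rem:scale}, so does the condition on $\alpha_4$ when $V$ is a small enough multiple of $\eta^2$.

\subsubsection{Results}
The polynomial $(s+1)(s+\gamma)^2-2\gamma^2s$ is positive at $s=0$ and equals $-\gamma^2+12\gamma+12$ at $s=2$. For every $\gamma\ge13$, it therefore has a root $s\in(0,2)$. Then
\[
x(t)=e^{st}\bigl[1,\ s,\ 2s/(s+1)\bigr]^\top
\]
is a trajectory with $\mu=(s+\gamma)^2e^{st}=\kappa(x_3)$. It stays in $S_\varphi$ and is unbounded. This is consistent with Theorems~\ref{thm:source} and~\ref{thm:main}, since $l_\kappa=\gamma^2$ and $l_\varphi=2\sqrt{1+\gamma^2}$ grow with $\gamma$.

\section{Conclusion \& Future Work}
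\label{sec:conclusion}

The boundedness theorem of \cite{choi} follows from the single inequality \eqref{eq:square} once the output state is measured from its final value. Like the original, our result concerns the particular input $\mu=\kappa(\eta)$, globally Lipschitz internal dynamics, and unbounded control authority. It does not cover every input that satisfies the barrier constraint. It would be useful to find an equally explicit threshold under input bounds or for several CBFs.

\appendices

\section{Existence of $V$ for Lipschitz Dynamics}
\label{app:V}

This standard fact is quoted in \cite{choi} and is common to both proofs. We use the construction of \cite[Thm.~4.14]{khalil}, followed by the usual smoothing.

Let $F(\eta):=q(\eta,\Gamma\kappa(\eta))$. It has Lipschitz constant $L=l_\eta+l_\varphi l_\kappa|\Gamma|$, and $F(0)=0$. Let $\Phi_t$ be its flow. By exponential stability, there is $T>0$ with $|\Phi_T(\eta)|^2\le|\eta|^2/2$ for all $\eta$. Put
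\[
V_0(\eta):=\int_0^T|\Phi_t(\eta)|^2\,dt.
\]
By Gr\"onwall's inequality, $\Phi_t$ and its inverse are $e^{Lt}$-Lipschitz. So $V_0$ is locally Lipschitz and lies between two positive multiples of $|\eta|^2$. Wherever $V_0$ is differentiable, hence almost everywhere, $|\nabla V_0|\le a|\eta|$ with $a:=2Te^{2LT}$, and
\[
\nabla V_0\cdot F=|\Phi_T(\eta)|^2-|\eta|^2\le-|\eta|^2/2.
\]

Take $0<\delta<1$ and a smooth probability density $\rho$ supported in the unit ball. Define
\[
V(\eta):=\int V_0(\zeta)\rho(y)\,dy,\qquad\zeta:=\eta+\delta|\eta|y.
\]
Changing the variable of integration to $\zeta$ shows that $V$ is smooth for $\eta\ne0$. There, dominated convergence gives, for every vector $w$,
\[
\nabla V(\eta)\cdot w=\int\nabla V_0(\zeta)\cdot\Bigl(w+\delta\,\frac{\eta\cdot w}{|\eta|}\,y\Bigr)\rho(y)\,dy.
\]
Since $(1-\delta)|\eta|\le|\zeta|\le2|\eta|$, the function $V$ has quadratic upper and lower bounds, and $|\nabla V|\le4a|\eta|$. In particular, $V$ is also $C^1$ at the origin. For $w=F(\eta)$, the vector in parentheses is within $2L\delta|\eta|$ of $F(\zeta)$. Thus
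\[
\nabla V\cdot F\le\bigl(-\tfrac12(1-\delta)^2+4aL\delta\bigr)|\eta|^2,
\]
and \eqref{eq:V} holds for small $\delta$. \hfill$\square$

\section{Proof of Proposition~\ref{prop}}
\label{app:prop}

We use a small-gain argument in the manner of Zames \cite{zames}. The vector $\Lambda$ appears because the gain of a stable positive linear system equals its static gain \cite{rantzer}. Everything needed is derived below.

Write $\|\cdot\|$ for the norm of $L^2[0,T]$, and $C$ for constants that may depend on the trajectory but not on $T$. Suppose that $E\ge0$ is locally absolutely continuous and $\dot E\le-a|y|^2+|y||w|$ almost everywhere, with $a>0$. Integrating $\dot E\le-\frac a2|y|^2+\frac1{2a}|w|^2$ gives
\begin{equation}
a\|y\|\le\sqrt{2aE(0)}+\|w\|.
\label{eq:gain}
\end{equation}

The signal $\mu=\kappa(\eta)$ is locally Lipschitz in time, with $|\dot\mu|\le l_\kappa|\dot\eta|$ almost everywhere. The error $\Delta:=\varphi-\Gamma\mu$ satisfies
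\begin{equation}
\dot\Delta_i=-\gamma_i\Delta_i+\Delta_{i+1}-\Gamma_i\dot\mu,\qquad\Delta_{r+1}:=0.
\label{eq:Delta}
\end{equation}
By \eqref{eq:gain} with $E=\Delta_i^2/2$,
\[
\gamma_i\|\Delta_i\|\le C+\|\Delta_{i+1}\|+\Gamma_i\|\dot\mu\|.
\]
The definition of $\Lambda$ reads $\gamma_i\Lambda_i=\Lambda_{i+1}+\Gamma_i$, with $\Lambda_{r+1}:=0$. Downward induction on $i$ therefore gives $\|\Delta_i\|\le C+\Lambda_i\|\dot\mu\|$. This yields the first of the inequalities
\begin{align*}
\|\Delta\|&\le C+|\Lambda|\,l_\kappa\|\dot\eta\|,\\
\alpha_4\|\eta\|&\le C+\alpha_3l_\varphi\|\Delta\|,\\
\|\dot\eta\|&\le L\|\eta\|+l_\varphi\|\Delta\|.
\end{align*}
The second follows from \eqref{eq:gain} with $E=V$, because \eqref{eq:basic} holds for all rates and $z-\Gamma v=\Delta$. The third is the Lipschitz bound on $q$.

Together they give $\|\dot\eta\|\le C+\theta\|\dot\eta\|$. Since $\theta<1$, the signals $\dot\eta$, $\Delta$, and $\eta$ belong to $L^2[0,\infty)$, and by \eqref{eq:Delta} so does $\dot\Delta$. Thus $|\eta|^2+|\Delta|^2$ and its derivative are both integrable, which forces $|\eta|^2+|\Delta|^2\to0$. Finally, $\varphi=\Delta+\Gamma\kappa(\eta)\to\Gamma\kappa(0)$. \hfill$\square$

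\end{document}
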